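\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\toD}{\overset{D}{\to}}

\title{The Null Distribution of Aleksi\'c's MCAR Test:\\ A Short Proof by Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the limit theorem behind Aleksi\'c's test of the hypothesis that data are Missing Completely at Random. Once the response indicators are held fixed, the underlying statistic is exactly linear in the data, and its normal limit and covariance matrix can be read off a single product of characteristic functions. Neither the theory of $U$-statistics nor any central limit theorem is invoked. The $\chi^2$ limit of the test statistic follows under finite second moments, in place of fourth moments. The equality with Little's $d^2$ under univariate nonresponse follows from the same linear representation.
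\end{abstract}

\section{Introduction}

Many ways of analyzing an incomplete dataset are justified by the assumption that the data are missing completely at random (MCAR), so it is useful to be able to check this assumption. The standard tool is the test of Little \cite{Little}. Aleksi\'c \cite{A23} proposed an alternative, which combines the sample covariances between the completely observed variables and the response indicators. His main result \cite[Theorem 4]{A23} is that these covariances are jointly asymptotically normal under MCAR, which leads to a $\chi^2$ test.

The proof in \cite{A23} writes each covariance as a difference of two $U$-statistics, checks their non-degeneracy, and applies Hoeffding's theorem \cite{Hoeffding}. It then finds the limiting covariance matrix by sorting the terms of fourfold sums according to which indices coincide. A later paper \cite{A25} extends the test to partially observed variables, using a general covariance lemma and the Hoeffding projection, under finite fourth moments. The shortest existing route that we know is the textbook linearization of a sample covariance (cf.\ \cite[Chapter 3]{AndersonBook}), which we compare with our proof in Section \ref{sec:conclusion}.

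We condition on the response indicators instead, after which there is nothing to linearize. The ingredients are classical. Conditioning on the design is routine in regression, where it is followed by an appeal to a limit theorem for weighted sums (see \cite{Freedman, HajekSidak}). Conditioning on the response patterns is used for other MCAR tests in \cite{Little, BB}. The expansion we use is the one from the usual proof of the central limit theorem. Our contribution is the observation that, for this statistic, that expansion alone gives the whole of Aleksi\'c's theorem.

The rest of this section recalls two facts about characteristic functions and fixes the notation. Section \ref{sec:test} proves the limit theorems, and Section \ref{sec:little} treats the relation to Little's statistic. No result of \cite{A23} or \cite{A25} is used in the proofs.

\subsection{Characteristic functions}

Vectors are columns, and $|\cdot|$ is the Euclidean norm. Let $X$ be a random vector with $\E|X|^2<\infty$, mean $\mu$, covariance matrix $\Sigma_X$ and characteristic function $\varphi(w)=\E e^{\ii w^TX}$. Then $\varphi$ is twice continuously differentiable and $\varphi(0)=1$. Taylor's formula for $\log\varphi$ gives, near the origin,
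\begin{align}\label{taylor}
\varphi(w)=\exp\Big(\ii\mu^Tw-\tfrac12 w^T\Sigma_Xw+\rho(w)\Big),
\qquad \sup_{|w|\le\delta}|\rho(w)|=o(\delta^2)\ \text{ as }\delta\to0 .
\end{align}
We also use L\'evy's continuity theorem (see e.g.\ \cite[Chapter 2]{vdV}): random vectors $Z_n$ converge in distribution to $Z$ if $\E e^{\ii t^TZ_n}\to\E e^{\ii t^TZ}$ for every $t$.

\subsection{The missing data setting}

Let $X=(X^{(1)},\dots,X^{(p)})^T$ collect the variables that are always observed, and $Y=(Y^{(1)},\dots,Y^{(q)})^T$ those that may be missing. The vector $R\in\{0,1\}^q$ of response indicators has $R^{(v)}=1$ exactly when $Y^{(v)}$ is observed. The sample consists of $n\ge2$ IID copies $(X_j,Y_j,R_j)$ of $(X,Y,R)$, and we assume throughout that $\E|X|^2<\infty$.

The MCAR hypothesis says that $R$ is independent of $(X,Y)$. We need only the consequence that $(X_1,\dots,X_n)$ is independent of $(R_1,\dots,R_n)$.

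Write $\Sigma_R$ for the covariance matrix of $R$, and $\bar X$, $\bar R$ for the sample means. Put
\begin{align*}
S_X=\frac1{n-1}\sum_{j=1}^n(X_j-\bar X)(X_j-\bar X)^T,\qquad
S_R=\frac1{n-1}\sum_{j=1}^n(R_j-\bar R)(R_j-\bar R)^T .
\end{align*}
The law of large numbers, applied to $X$, $XX^T$, $R$ and $RR^T$, shows that $S_X\to\Sigma_X$ and $S_R\to\Sigma_R$ almost surely.

\section{The test and its null distribution}\label{sec:test}

We begin with one complete and one incomplete variable, where the identity behind the proof is easiest to see. The limit is then derived directly for arbitrary $p$ and $q$.

\subsection{Two-dimensional data}

Let $p=q=1$. The parameter $\E(X)\E(R)-\E(XR)$ vanishes under MCAR, and the test of \cite{A23} is built on its unbiased estimator
\begin{align}\label{def}
T_n=\frac1{n(n-1)}\sum_{j=1}^n\sum_{k\ne j}X_jR_k-\frac1n\sum_{j=1}^nX_jR_j .
\end{align}
Substituting $\sum_{k\neq j}R_k=n\bar R-R_j$, we obtain
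\begin{align}\label{linear}
T_n=\frac1{n-1}\sum_{j=1}^nX_j(\bar R-R_j).
\end{align}
Thus $T_n$ is a weighted sum of the $X_j$, with weights that depend only on the indicators.

\subsection{The general case}

For $1\le u\le p$ and $1\le v\le q$, let $T_n^{(u,v)}$ be the statistic \eqref{def} computed from $X^{(u)}$ and $R^{(v)}$, and let
\begin{align*}
T_n=\big(T_n^{(1,1)},\dots,T_n^{(1,q)},\dots,T_n^{(p,1)},\dots,T_n^{(p,q)}\big)^T .
\end{align*}
Fix $t\in\mathbb R^{pq}$, indexed in the same way, and arrange its entries in the $p\times q$ matrix $H=[t_{uv}]$. Applying \eqref{linear} to each component gives
\begin{align*}
\sqrt n\,t^TT_n=\sum_{j=1}^n w_j^TX_j,\qquad\text{where}\quad w_j=\frac{\sqrt n}{n-1}\,H(\bar R-R_j).
\end{align*}
The weights have three properties, one for each term of \eqref{taylor}:
\begin{align}\label{weights}
\sum_{j=1}^n w_j=0,\qquad
\sum_{j=1}^n w_j^T\Sigma_Xw_j=\frac n{n-1}\,t^T(\Sigma_X\otimes S_R)\,t,\qquad
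|w_j|\le\delta_n:=\frac{\sqrt{nq}}{n-1}\,|t| .
\end{align}
The first is the definition of $\bar R$. In the second, $\otimes$ is the Kronecker product, and both sides equal $\frac{n}{n-1}\sum_{u,v,u',v'} t_{uv}t_{u'v'}(\Sigma_X)_{uu'}(S_R)_{vv'}$ by the definition of $S_R$. The third holds because the entries of $\bar R-R_j$ lie in $[-1,1]$.

Now assume MCAR and condition on the indicators. The $w_j$ become constants, while the $X_j$ remain IID with characteristic function $\varphi$. Hence, for all large $n$, \eqref{taylor} and \eqref{weights} give
\begin{align}\label{key}
\E\Big(e^{\ii\sqrt n\,t^TT_n}\,\Big|\,R_1,\dots,R_n\Big)
=\prod_{j=1}^n\varphi(w_j)
=\exp\bigg(-\frac{n}{2(n-1)}\,t^T(\Sigma_X\otimes S_R)\,t+\sum_{j=1}^n\rho(w_j)\bigg).
\end{align}
The last sum has modulus at most $n\sup_{|w|\le\delta_n}|\rho(w)|$, which tends to zero because $n\delta_n^2$ is bounded. Since $S_R\to\Sigma_R$, the expression \eqref{key} converges almost surely to $\exp\big(-\frac12t^T(\Sigma_X\otimes\Sigma_R)t\big)$. Its modulus is at most $1$, so its expectation $\E e^{\ii\sqrt n\,t^TT_n}$ has the same limit. By L\'evy's theorem, this proves the main result.

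\begin{theorem}[{Aleksi\'c \cite[Theorem 4]{A23}}]\label{main}
Let the data be MCAR, with $\E|X|^2<\infty$. Then, as $n\to\infty$,
\begin{align*}
\sqrt n\,T_n\toD\mathcal N(0,\Sigma),\qquad \Sigma=\Sigma_X\otimes\Sigma_R .
\end{align*}
That is, the entry of $\Sigma$ in row $(u,v)$ and column $(u',v')$ is $\Cov(X^{(u)},X^{(u')})\,\Cov(R^{(v)},R^{(v')})$. The matrix $\Sigma$ may be singular.
\end{theorem}

The formula for $\Sigma$ displayed in \cite[Theorem 4]{A23} contains misprints; the one above is the intended formula, as in \cite[Corollary 2]{A25}. Theorems 2 and 3 of \cite{A23} are the case $q=1$.

To obtain the test, suppose that $\Sigma$ is invertible, and estimate it by $\hat\Sigma=S_X\otimes S_R$. Almost surely $\hat\Sigma\to\Sigma$, so $\hat\Sigma$ is eventually positive definite and $\hat\Sigma^{-1/2}\to\Sigma^{-1/2}$. (The statistics below may be given any value when $\hat\Sigma$ is singular.) Slutsky's theorem now gives the first of the following limits, and taking squared norms gives the second.

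\begin{theorem}\label{chi}
Under the assumptions of Theorem \ref{main}, if $\Sigma$ is invertible, then
\begin{align*}
\sqrt n\,\hat\Sigma^{-1/2}T_n\toD\mathcal N(0,I_{pq})
\qquad\text{and}\qquad
A_n:=n\,T_n^T\hat\Sigma^{-1}T_n\toD\chi^2_{pq}.
\end{align*}
\end{theorem}

In \cite{A23}, this conclusion is drawn under finite fourth moments.

\begin{remark}
Invertibility of $\Sigma$ is needed for $A_n$ to be defined. Indeed, a linear combination with variance zero is almost surely constant over the sample. So the ranges of $S_X$ and $S_R$ lie in those of $\Sigma_X$ and $\Sigma_R$, and the range of $\hat\Sigma$ lies in that of $\Sigma$. Excluding pairwise correlations $\pm1$, as in \cite{A23}, does not ensure invertibility: take $X^{(3)}=X^{(1)}+X^{(2)}$ with independent standard normal summands. For singular $\Sigma$, one can invert on the range of $\Sigma$. The Moore--Penrose inverses then satisfy $\hat\Sigma^+\to\Sigma^+$ almost surely, and Theorem \ref{main} gives $nT_n^T\hat\Sigma^+T_n\toD\chi^2_{\operatorname{rank}\Sigma}$.
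\end{remark}

\begin{remark}\label{dependent}
The assumption that $R_1,\dots,R_n$ are IID served only to make $S_R$ converge. Theorems \ref{main} and \ref{chi} therefore hold, with the same proof, for any array of indicators that is independent of $(X_1,\dots,X_n)$ and for which $S_R$ tends in probability to a constant matrix $\Sigma_R$. An example is the random deletion of a prescribed fraction of the entries of a column.
\end{remark}

\section{A note on univariate nonresponse and Little's statistic}\label{sec:little}

The identity \eqref{linear} also gives the remaining theorem of \cite{A23}. Let $q=1$, and let $n_r$ be the number of rows with $R_j=r$, for $r=0,1$. Then $S_R=n_0n_1/(n(n-1))$. Suppose that $\hat\Sigma=S_RS_X$ is invertible, so that both groups of rows are nonempty. Let $L_r$ be the mean of $X_j-\bar X$ over the rows with $R_j=r$, and put $\tilde S=\frac{n-1}nS_X$. In this notation, Little's statistic as given in \cite[equation (14)]{A23} is
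\begin{align}\label{d2}
d^2=n_0L_0^T\tilde S^{-1}L_0+n_1L_1^T\tilde S^{-1}L_1 .
\end{align}
By \eqref{linear}, $(n-1)T_n=-n_1L_1=n_0L_0$. Therefore
\begin{align*}
d^2=\Big(\frac1{n_0}+\frac1{n_1}\Big)(n-1)^2\,T_n^T\tilde S^{-1}T_n
=n\,\frac{n(n-1)}{n_0n_1}\,T_n^TS_X^{-1}T_n=n\,T_n^T\hat\Sigma^{-1}T_n,
\end{align*}
and we have established the following.

\begin{theorem}[{Aleksi\'c \cite[Theorem 5]{A23}}]
If $q=1$, then $A_n=d^2$ for every sample for which $\hat\Sigma$ is invertible.
\end{theorem}

\begin{remark}
In Little's general definition, the term for the complete rows also involves their mean of $Y$, with distances measured under the Gaussian maximum likelihood fit. To see that this agrees with \eqref{d2} when the fit exists, factor the likelihood as in \cite{Anderson57}. The fitted law of $X$ is $\mathcal N(\bar X,\tilde S)$. That of $Y$ given $X=x$ is $\mathcal N(a+b^Tx,s^2)$, where $a,b$ are the least squares coefficients from the complete rows. The squared Mahalanobis distance of $(x,y)$ from the fitted mean is thus
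\begin{align*}
(x-\bar X)^T\tilde S^{-1}(x-\bar X)+(y-a-b^Tx)^2/s^2 .
\end{align*}
At the mean of the complete rows the second term vanishes, since least squares residuals sum to zero. If the covariance estimate is rescaled by $n/(n-1)$, then $d^2$ is multiplied by $(n-1)/n$. Reductions of $d^2$ to analysis of variance statistics go back to \cite{Little}.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The proof of Theorem \ref{main} consists of the identity \eqref{linear}, the properties \eqref{weights} and the product \eqref{key}. In comparison with \cite{A23}, it needs no Hoeffding theorem, no check of non-degeneracy and no expansion of multiple sums, and it treats all $p$ and $q$ at once.

The textbook route starts from the fact that $-T_n$ lists the sample covariances between $X$ and $R$, so that $A_n/n$ is Pillai's trace \cite{Pillai}. It uses the decomposition
\begin{align*}
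-\frac{n-1}{\sqrt n}\,T_n=\frac1{\sqrt n}\sum_{j=1}^n(X_j-\mu)\otimes(R_j-\E R)-\sqrt n\,(\bar X-\mu)\otimes(\bar R-\E R).
\end{align*}
One computes the covariance matrix of the products, applies the multivariate central limit theorem to their sum, shows that the last term is negligible, and removes it by Slutsky's theorem. This is also short once the central limit theorem is granted, so the gain over it is smaller than the gain over \cite{A23}. However, the usual proof of the central limit theorem already consists of \eqref{taylor} and L\'evy's theorem. Applying these two facts to $T_n$ itself makes the decomposition and the treatment of its last term unnecessary. The only other limit we use, $S_R\to\Sigma_R$, is one that either approach needs for the test statistic. Moreover, the textbook route relies on IID indicators, whereas Remark \ref{dependent} shows that the present one does not.

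\end{document}
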